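# How Much Noise Makes Cut-and-Choose Redistricting Fair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Tucker-Foltz's redistricting mechanism, one party draws the districts and the other picks the threshold needed to win one. The outcome is proportional except for a rounding error of up to half a seat in favor of the chooser, and Tucker-Foltz suggested that noisy votes might remove this error. This paper determines how far they can when voters are divisible, geometry is ignored, and each district is decided by $n$ randomly sampled ballots. Suppose the error is nonzero without noise, and let $d$ be twice the minority's proportional number of seats, rounded up. The error vanishes if and only if $n\le 2d$. For all larger $n$ we give upper and lower bounds with the same exponential factor, which is $e^{-(2+o(1))d^2/n}$ when $d=o(n)$. Noise also has a cost: for half of all party shares, once $n$ is large enough, the chooser demands a supermajority in every equilibrium.

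## 1 Introduction

A party that controls redistricting can turn a minority of votes into a majority of seats. One remedy is to give its opponent a move with which to punish a biased map. In the mechanism of Tucker-Foltz [15], the *cutter* draws the districts and the *chooser* then names a threshold $m\ge\frac12$. A district in which neither party exceeds the threshold is decided by a fair coin. When votes are perfectly predictable, the chooser's expected number of seats in equilibrium is its proportional share, rounded up to a multiple of one half.

This rounding is the only departure from proportionality, and it can matter. In the eight-seat Wisconsin example of [15], a party entitled to 4.03 seats gets 4.5 as the chooser and 4 as the cutter. Tucker-Foltz [15, Section 4] observes that imperfect information smooths the chooser's payoff. He suggests that suitable noise might always let the cutter make that payoff flat, or nearly so, which would eliminate the advantage.

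This paper answers the question for sampling noise. There is an exact noise level at which the advantage disappears, and it is attained by placing the district margins at the zeros of a Jacobi polynomial. With any less noise, no map is fair, and we determine the exponential order of the advantage that remains. We also find that noise changes how the game is played. The noiseless analysis is built on mirror-image pairs of districts and supports the ordinary threshold $m=\frac12$. When an advantage survives the noise, the cutter never draws a mirror-image pair. For small noise, whether $m=\frac12$ can still be played depends on a parity condition.

### 1.1 Related literature

Other two-party redistricting protocols were proposed by Landau, Reid, and Yershov [8], Pegden, Procaccia, and Yu [12], and Mixon and Villar [10]. The last of these was analyzed further by Liang and Amenta [9]. Benadè, Procaccia, and Tucker-Foltz [1] obtain a fairness guarantee, again up to rounding, when the parties hold different deterministic forecasts. Gerrymandering by a single party under uncertainty is studied by Owen and Grofman [11], Friedman and Holden [3], and Kolotilin and Wolitzky [5]. The model in [5] has a continuum of districts, so rounding does not arise. We know of no earlier bounds on the rounding error of the threshold mechanism under noise.

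Our starting point is the observation in [15] that the chooser's payoff, averaged over thresholds, does not depend on the map. The other tools come from approximation theory.

Constructing a step function with prescribed moments is Markov's moment problem [7]. The associated equations in odd power sums are treated by Chudnovsky and Chudnovsky [2], using Padé approximation, and by Korobov and Bugaevskaya [6]. Lemma 2 applies the Padé method to a function whose approximants are classically known to be ratios of Jacobi polynomials.

The lower bound is a quantitative form of the principle that a function with few sign changes cannot be nearly orthogonal to all slowly oscillating functions; compare Steinerberger [14]. Lemma 3 refines a generating-function estimate of Vinayak, Kong, Valiant, and Kakade [16, Lemma 4.4], whose exponent is too large for our purpose. Lemma 5 is the variation-diminishing property of the binomial kernel [4]. Combining it with optimality conditions follows a standard pattern in the theory of $n$-widths [13].

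### 1.2 Outline of paper

Section 2 gives the model, the results, and an example. Section 3 bounds the chooser's advantage and then describes equilibrium play. Section 4 considers other kinds of noise and restricted maps.

## 2 Threshold Elections with Sampled Ballots

### 2.1 Setting

Risk-neutral parties $A$ and $B$ have shares $v_A$ and $v_B=1-v_A$ of a divisible population, which is to be split into $D$ equal districts. A *map* is any vector $(p_1,\dots,p_D)\in[0,1]^D$ with $\sum_i p_i=Dv_B$, where $p_i$ is $B$'s share of district $i$. The *margin* of district $i$ is $|2p_i-1|$. The district is *mixed* if $0<p_i<1$ and *unanimous* otherwise.

The game has three steps.

1. Party $A$ draws a map.
2. Party $B$ sees the map and picks $m\in[\frac12,1)$.
3. In district $i$, $n$ independent ballots are cast, each for $B$ with probability $p_i$. A party with more than $mn$ ballots takes the seat. If there is no such party, a fair coin decides.

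Each party maximizes its expected number of seats, and *equilibrium* means subgame-perfect equilibrium. The parameter $n$ measures how predictable the vote is: the vote share in an evenly split district has standard deviation $1/(2\sqrt n)$.

Let $\Delta$ be the *chooser's advantage*, that is, $B$'s expected number of seats in equilibrium minus $Dv_B$. It is convenient to count in half-seats, so put

$$S=2Dv_B,\qquad d=\lceil 2D\min(v_A,v_B)\rceil .$$

Without noise, the advantage is $\Delta_0=\frac12(\lceil S\rceil-S)$ [15, Theorem 2].

### 2.2 Statement of main results

**Theorem 1.** *Always $\Delta\ge0$. Equality holds if and only if $S$ is an integer or $n\le 2d$.*

For the size of the advantage, define

$$I(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]=\tfrac{x^2}{2}+\tfrac{x^4}{12}+\cdots,$$

so that $x^2/2\le I(x)\le x^2$ on $[0,1]$.

**Theorem 2.** *Suppose that $S$ is at distance $\delta>0$ from the nearest integer and that $n>2d$. Let $\lambda=1+2d/\sqrt n$. Then, for an absolute constant $c_0>0$,*

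$$c_0\,\delta\,\lambda^{-6}\,e^{-nI(2d/n)}\ \le\ \Delta\ \le\ 3\lambda\, e^{-nI(2d/n)}.$$

Since $\lambda\le 1+\sqrt{2nI(2d/n)}$, for fixed $\delta$ the two bounds differ by a factor polynomial in the exponent. If $\delta$ stays bounded away from zero, then $\Delta\to0$ exactly when $d/\sqrt n\to\infty$. If in addition $d=o(n)$, then $\Delta=e^{-(2+o(1))d^2/n}$. Approximate fairness thus begins when $d$ is of order $\sqrt n$, while exact fairness requires $d\ge n/2$.

The next two results describe what the parties do.

**Theorem 3.** *Suppose that $S$ is not an integer and $n>2d$. In every equilibrium map, exactly $D-d$ districts are unanimous, all for the majority party. The other $d$ districts have distinct nonzero margins. In decreasing order of margin, they favor the two parties alternately, starting with the majority party.*

**Theorem 4.** *Suppose that $S$ is not an integer.*

*(a) If $\lceil S\rceil$ is even, then for every $n$, the threshold $m=\frac12$ is a best response to every equilibrium map.*

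*(b) If $\lceil S\rceil$ is odd, there are $n_0$ and $m_0>\frac12$, depending only on $D$ and $v_B$, such that for $n\ge n_0$ party $B$ plays $m\ge m_0$ in every equilibrium.*

Case (b) covers half of all values of $v_B$. By contrast, the noiseless game with $D>1$ has an equilibrium with $m=\frac12$ [15, Theorem 1]. (That statement should exclude $0<S<1$, where $B$ has too few supporters to tie even one district.) This guarantee can therefore be destroyed by arbitrarily small noise.

### 2.3 An example of how noise helps the cutter

Let $D=2$ and $v_B=\frac58$, so that $d=2$. Party $B$ is entitled to $\frac54$ seats, and without noise it gets $\frac32$. Consider the map

$$p_1=\frac{5+\sqrt5}{8}\approx0.905,\qquad p_2=\frac{5-\sqrt5}{8}\approx0.345.$$

The signed margins $y_i=2p_i-1$ satisfy $y_1+y_2=y_1^3+y_2^3=\frac12$. Under any threshold, the probability that $B$ takes district $i$ is $\frac12$ plus an odd polynomial in $y_i$ of degree at most $n$. That polynomial equals $\frac12$ at $y_i=1$. So for $n\le4$, every threshold gives $B$ exactly $\frac54$ seats.

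At $n=5$, fifth powers enter. Requiring three, four, or five ballots gives $B$ respectively $\frac{1250}{1024}$, $\frac{1300}{1024}$, or $\frac{1275}{1024}$ seats, against a fair value of $\frac{1280}{1024}$. By Theorem 1, no other map restores fairness.

In the Wisconsin example, $D=8$ and $v_B=0.5042$, so $d=8$. Exact fairness requires $n\le16$, a standard deviation of at least 12.5 percentage points in an even district. Since $\lceil S\rceil=9$, the chooser demands a supermajority whenever the noise is small enough.

## 3 Solving the Noisy Game

### 3.1 When the advantage vanishes

Write $b_{L,k}(t)=\binom Lk t^k(1-t)^{L-k}$, and let $\beta_j=n\,b_{n-1,j-1}$ for $1\le j\le n$. The $\beta_j$ are probability densities on $[0,1]$ and form a basis of the polynomials of degree less than $n$. They satisfy

$$\sum_j\beta_j=n,\qquad \beta_{n+1-j}(t)=\beta_j(1-t),\qquad \Pr[\mathrm{Bin}(n,p)\ge j]=\int_0^p\beta_j .$$

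Define the *profile* of a map by

$$h(t)=\#\{i:p_i>t\}+\#\{i:p_i>1-t\},$$

ignoring values at jumps. This is $B$'s payoff in half-seats without noise. It is integer-valued and symmetric about $\frac12$, and $\int_0^1h=S$. Put $f=h-S$.

With threshold $m$, a party needs $j=\lfloor mn\rfloor+1$ ballots to win outright. The expected number of half-seats for $B$ is then

$$U_j=\sum_i\Big(\Pr[\mathrm{Bin}(n,p_i)\ge j]+\Pr[\mathrm{Bin}(n,p_i)\ge n+1-j]\Big)=\int_0^1h\beta_j .$$

Use this formula for all $1\le j\le n$. Since $U_j=U_{n+1-j}$, this gives $B$ no new options. The game is constant-sum, so

$$2\Delta=\min_{\text{maps}}\ \max_j\,(U_j-S),\qquad U_j-S=\int_0^1f\beta_j,\qquad \sum_j(U_j-S)=0. \tag{1}$$

The equilibrium maps are the minimizers, which exist by compactness. Interchanging the parties replaces $f$ by $-f$ and leaves $d$ unchanged.

**Lemma 1.** *If $S$ is not an integer, then for every map, $f$ changes sign at most $2d$ times.*

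*Proof.* By symmetry, assume $S<D$, so that $d=\lfloor S\rfloor+1$. As $t$ runs from $0$ to $\frac12$, the profile is obtained from the starting level $D$ by at most $D$ unit steps. There is a step down at $p_i$ if $p_i<\frac12$, and a step up at $1-p_i$ if $p_i>\frac12$. The first crossing of level $S$ uses at least $D-\lfloor S\rfloor$ steps, and each later crossing uses at least one. So there are at most $d$ crossings on each side of $\frac12$, and by symmetry there is none at $\frac12$. ∎

**Lemma 2.** *If $S$ is not an integer, there is a map for which $f$ is orthogonal to every polynomial of degree less than $2d$. Its profile takes only the values $\lfloor S\rfloor$ and $\lceil S\rceil$.*

*Proof.* By symmetry, assume $S>D$. Let $\alpha=S-\lfloor S\rfloor$, so that $S-D=(D-d)+\alpha$. Let $P$ be the monic Jacobi polynomial of degree $d$ for the weight $w(x)=\big(\frac{1+x}{1-x}\big)^\alpha$. Its zeros $y_1,\dots,y_d$ lie in $(-1,1)$.

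The function $\Phi(x)=\big(\frac{x+1}{x-1}\big)^\alpha$ is analytic off $[-1,1]$, with $\Phi(\infty)=1$. Its jump across the cut is a nonzero constant multiple of $w$. Collapsing a contour onto the cut shows that a polynomial $R$ is $w$-orthogonal to all polynomials of degree less than $d$ if and only if $R\Phi$ is a polynomial plus $O(x^{-d-1})$ at infinity. Hence

$$P\Phi=P^*+O(x^{-d-1})$$

for some monic $P^*$ of degree $d$.

Replace $x$ by $-x$ and use $\Phi(-x)=1/\Phi(x)$. This gives $P^*(-x)\Phi(x)=P(-x)+O(x^{-d-1})$. So $P^*(-x)$ is also an orthogonal polynomial of degree $d$, and it must equal $(-1)^dP(x)$. Therefore

$$\prod_{i=1}^d\frac{x+y_i}{x-y_i}=\Big(\frac{x+1}{x-1}\Big)^\alpha+O(x^{-2d-1}).$$

Taking logarithms and comparing coefficients yields $\sum_{i\le d}y_i^\ell=\alpha$ for every odd $\ell<2d$.

Set $y_i=1$ for $d<i\le D$, and let $p_i=(1+y_i)/2$. Then $\sum_{i\le D} y_i^\ell=S-D$ for every odd $\ell<2d$. The case $\ell=1$ shows that this is a map.

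Let $G$ have degree at most $2d$, with $G(0)=0$. The polynomial $y\mapsto G(\frac{1+y}2)-G(\frac{1-y}2)$ is odd, has degree less than $2d$, and equals $G(1)$ at $y=1$. Thus

$$\int_0^1hG'=DG(1)+\sum_i\big[G(p_i)-G(1-p_i)\big]=DG(1)+(S-D)G(1)=S\int_0^1G',$$

which is the required orthogonality.

Finally, $f$ must change sign at least $2d$ times, since otherwise some polynomial of degree less than $2d$ would share its sign. The jumps of $h$ have total size at most $2d$. So each jump has size one and crosses level $S$. ∎

*Proof of Theorem 1.* By (1), $\Delta\ge0$, with equality if and only if some map makes $f$ orthogonal to all polynomials of degree less than $n$.

If $S$ is an integer, give $B$ exactly $\lfloor S/2\rfloor$ unanimous districts, tie one district if $S$ is odd, and make the rest unanimous for $A$. Then $f=0$.

Suppose $S$ is not an integer. If $n\le2d$, use Lemma 2. If $n>2d$, then for any map Lemma 1 supplies a polynomial $q$ of degree at most $2d<n$ with the same sign as $f$, and $\int_0^1 qf>0$. ∎

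### 3.2 The size of the advantage

To make the last argument quantitative, we need a test polynomial that has small coefficients in the basis $\beta_j$ and is not concentrated on a small set. The next two lemmas supply one. Write $\mathrm{KL}(x\|t)=x\ln\frac xt+(1-x)\ln\frac{1-x}{1-t}$.

**Lemma 3.** *Let $L\ge1$, and let $Q=\sum_{k=0}^Lc_kb_{L,k}$ have degree at most $K\le L$, with $|Q|\le1$ on $[0,1]$. Then*

$$|c_k|\le2\big(1+K/\sqrt L\big)\,e^{LI(K/L)}.$$

*Also, $b_{L,k}(t)\sqrt{t(1-t)}\le\sqrt{\pi/(8L)}$ on $[0,1]$.*

*Proof.* Fix $t\in(0,1)$ and put $\kappa=K/L$. We have the generating function

$$G(\zeta):=\sum_kc_kb_{L,k}(t)\zeta^k=(1-t+t\zeta)^L\,Q\Big(\frac{t\zeta}{1-t+t\zeta}\Big).$$

Bernstein's inequality for ellipses states that $|Q(z)|\le(a+\sqrt{a^2-1})^K$ for complex $z$, where $a=|z|+|1-z|$. For $\zeta=e^{i\phi}$, let $u=2\sqrt{t(1-t)}\,|\sin(\phi/2)|$. Then $|1-t+t\zeta|=\sqrt{1-u^2}$, and the argument of $Q$ has $a=1/\sqrt{1-u^2}$. Hence

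$$|G(e^{i\phi})|\le(1+u)^{\frac{L+K}2}(1-u)^{\frac{L-K}2}=e^{LI(\kappa)-L\,\mathrm{KL}(\frac{1+\kappa}2\|\frac{1+u}2)}\le e^{LI(\kappa)-L(u-\kappa)_+^2/2},$$

where the last step is Pinsker's inequality.

For $0\le\phi\le\pi$ we have $u\ge2\sqrt{t(1-t)}\,\phi/\pi$. Cauchy's coefficient formula therefore gives

$$|c_k|\,b_{L,k}(t)\sqrt{t(1-t)}\le\tfrac12\Big(\kappa+\sqrt{\pi/(2L)}\Big)e^{LI(\kappa)}.$$

Taking $Q=1$ and $K=0$ proves the second claim. For the first, if $0<k<L$, take $t=k/L$ and use the standard Stirling bound $b_{L,k}(t)\ge(8Lt(1-t))^{-1/2}$ at that point. The remaining coefficients are $c_0=Q(0)$ and $c_L=Q(1)$. ∎

**Lemma 4.** *Let $q\ne0$ have degree at most $N$, let $r\ge1$ be an integer, and put $K=N+2(r-1)$. There is a polynomial $Q$ of degree at most $K$, with the same sign as $q$, such that $|Q|\le1$ on $[0,1]$ and $\int_0^1|Q|\ge\mu^2$, where $\mu=r/(2K+1)$.*

*Proof.* Substitute $t=\sin^2(\theta/2)$, and write $\langle\cdot\rangle$ for the average over $\theta\in[0,\pi]$. A polynomial $R$ of degree at most $K$ becomes a cosine polynomial of degree at most $K$. Bounding each Fourier coefficient gives $\max|R|\le(2K+1)\langle|R|\rangle$.

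Let $P_1,\dots,P_r$ be an orthonormal basis of the polynomials of degree less than $r$, for the squared norm $\langle |q|P^2\rangle$. Set

$$Q=\frac{q}{2K+1}\sum_kP_k^2 .$$

Then $\langle|Q|\rangle=\mu$. For each $t$, some unit vector $P$ has $P(t)^2=\sum_kP_k(t)^2$. Applying the inequality above to $R=qP^2$ shows that $|Q(t)|\le1$.

Among functions of $\theta$ with values in $[0,1]$ and average $\mu$, the integral against $dt=\frac12\sin\theta\,d\theta$ is smallest when the mass sits at the two ends. Thus $\int_0^1|Q|\ge2\sin^2(\pi\mu/4)\ge\mu^2$. ∎

*Proof of Theorem 2.* Put $N=2d$ and $L=n-1\ge N$.

**Lower bound.** Fix an equilibrium map. By Lemma 1, some $q$ of degree at most $N$ has the same sign as $f$. Take $Q=\sum_kc_kb_{L,k}$ from Lemma 4, with $r$ chosen below so that $K\le L$. Since $|f|\ge\delta$,

$$\delta\mu^2\le\int_0^1Qf=\frac1n\sum_jc_{j-1}(U_j-S).$$

The numbers $U_j-S$ have mean zero and maximum $2\Delta$, so their mean absolute value is at most $4\Delta$. Lemma 3 now gives

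$$\delta\mu^2\le8\Delta\big(1+K/\sqrt L\big)e^{LI(K/L)}. \tag{2}$$

If $4N\ge n$, take $r=1$. Then $K=N$ and $\lambda^2\ge N/4$, so $\mu\ge1/(12\lambda^2)$.

If $4N<n$, take $r=\lceil N/\lambda^2\rceil$. Then $K-N\le2\min(N,n/N)$, so $K\le3N\le\frac34L$ and $\mu\ge1/(7\lambda^2)$. Since $I'(x)=\operatorname{artanh}x\le2x$ on $[0,\frac34]$,

$$LI(K/L)-LI(N/L)\le(K-N)\frac{2K}L\le\frac{12n}L\le18 .$$

It remains to replace $L$ by $n$ in the exponent. For $x\in[n-1,n]$ we have $1-N^2/x^2\ge(x-N)/n\ge(n-N)(x-n+1)/n$. Hence

$$LI(N/L)-nI(N/n)=-\frac12\int_{n-1}^n\ln\Big(1-\frac{N^2}{x^2}\Big)dx\le\frac12+\frac12\ln\frac n{n-N}.$$

Moreover $n/(n-N)\le4\lambda^2$: the left side is at most $2$ if $N\le n/2$, and at most $n\le4N^2/n$ otherwise.

In both cases, then, $e^{LI(K/L)}=O(\lambda)\,e^{nI(N/n)}$, $1+K/\sqrt L=O(\lambda)$, and $\mu^{-2}=O(\lambda^4)$, with absolute constants. Substituting in (2) proves the lower bound.

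**Upper bound.** Use the map of Lemma 2. It has $|f|<1$, so $\Delta<\frac12$. If $N^2<n$, the claimed bound exceeds $3/e$ and there is nothing more to prove. Assume $N^2\ge n$.

Substitute $t=\sin^2(\theta/2)$ and expand $f$ in a sine series $\sum_{k\ge1}a_k\sin k\theta$ on $(0,\pi)$. Because $\sin k\theta/\sin\theta$ is a polynomial in $t$ of degree $k-1$, we have $a_k=0$ for $k\le N$.

Let $H(z)=\sum_k a_kz^k$. Its imaginary part is the Poisson integral of the odd extension of $f$, so $|\operatorname{Im}H|<1$ in the unit disc. Thus $\tanh(\pi H/4)$ maps the disc into itself. Schwarz's lemma bounds its modulus by $|z|^N$, which gives

$$|H(z)|\le\tfrac4\pi\operatorname{artanh}|z|^N .$$

Put $\kappa=N/n$ and $\eta=\operatorname{artanh}\kappa$. Then $N\eta\ge N^2/n\ge1$, so $|H|\le\frac32e^{-N\eta}$ on the circle $|z|=e^{-\eta}$.

Fix $j$. In the variable $\theta$, the density $\beta_j$ becomes the sine polynomial

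$$g(\theta)=\beta_j(t)\sqrt{t(1-t)}=n\tbinom{n-1}{j-1}\sin^{2j-1}(\theta/2)\cos^{2n-2j+1}(\theta/2)=\sum_kg_k\sin k\theta .$$

It has $\int_0^\pi g=1$. Since $n\ge3$, Lemma 3 gives $g\le\sqrt n$. Comparing Fourier coefficients,

$$U_j-S=\frac\pi2\sum_ka_kg_k=\frac1{2i}\int_{-\pi}^{\pi}H(e^{i\theta-\eta})\,g(\theta+i\eta)\,d\theta. \tag{3}$$

The squared moduli of $\sin\frac{\theta+i\eta}2$ and $\cos\frac{\theta+i\eta}2$ are $\frac12(\cosh\eta\mp\cos\theta)$. Therefore

$$|g(\theta+i\eta)|=(\cosh\eta)^ng(\psi),\qquad\text{where }\psi=\arccos\frac{\cos\theta}{\cosh\eta}.$$

As $\theta$ runs over $[0,\pi]$, $\psi$ increases from $\arcsin\kappa$ to $\pi-\arcsin\kappa$, with $\psi'\le1$. Splitting $1=\psi'+(1-\psi')$ gives

$$\int_0^\pi g(\psi)\,d\theta\le1+2\sqrt n\arcsin\kappa\le\pi\lambda .$$

Finally, $(\cosh\eta)^ne^{-N\eta}=e^{-nI(\kappa)}$. So (3) yields $|U_j-S|\le\frac{3\pi}2\lambda e^{-nI(\kappa)}$ for every $j$, and (1) completes the proof. ∎

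### 3.3 Characterizing equilibria

We use Descartes' rule of signs in the variable $t/(1-t)$. It says that a nonzero polynomial $\sum_j c_j\beta_j$ has at most as many zeros in $(0,1)$, counted with multiplicity, as $(c_j)$ has sign changes. Its sign near $0$ is that of its first nonzero coefficient.

Say that $x_0,x_1,\dots$ *weakly alternates from* $s\in\{\pm1\}$ if $s(-1)^kx_k\ge0$ for all $k$.

**Lemma 5.** *Let $F$ be a nowhere zero step function on $(0,1)$ with $Z$ sign changes, and let $W_j=\int_0^1 F\beta_j$. If a subsequence of $(W_j)$ of length $Z+1$ weakly alternates from $s$, then $s$ is the sign of $F(0+)$. No subsequence of length $Z+2$ weakly alternates.*

*Proof.* Let the indices be $j_0<\dots<j_Z$. Choose a nonzero $P=\sum_k a_k\beta_{j_k}$ that vanishes at the $Z$ sign changes of $F$. By Descartes' rule, the $a_k$ strictly alternate, these zeros are simple, and $P$ has no others in $(0,1)$.

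Normalize $a_0$ to have sign $s$. Then $FP$ has the constant sign of $sF(0+)$, while $\int FP=\sum_k a_kW_{j_k}\ge0$. This proves the first claim. For the second, apply it to the first $Z+1$ terms and to the last $Z+1$ terms, which gives opposite signs for $F(0+)$. ∎

*Proof of Theorem 3.* Fix any equilibrium map. Let $M=\max_jU_j$ and $J=\{j:U_j=M\}$. By Theorem 1, $M>S$, so $J$ does not contain every index. By Lemma 2, $M<\lceil S\rceil$. Hence $h-M$ has the same sign as $f$. Let $Z$ be the number of its sign changes.

**Optimality conditions.** No feasible direction decreases all $U_j$ with $j\in J$ to first order. By the minimax theorem, there is a probability vector $\nu$ supported on $J$ such that $\sum_j\nu_jU_j$ has nonnegative derivative in every feasible direction. We may take $\nu_j=\nu_{n+1-j}$, and then the partial derivative in $p_i$ is $2\sum_j\nu_j\beta_j(p_i)$.

A mixed district exists because $S$ is not an integer. So there is a constant $\gamma$ for which the polynomial

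$$Q=\sum_j\nu_j\beta_j-\gamma=\sum_jc_j\beta_j,\qquad c_j=\nu_j-\gamma/n,$$

satisfies

$$Q(p_i)=0\ \text{ if }0<p_i<1,\qquad Q(0)\ge0\ \text{ if some }p_i=0,\qquad Q(1)\le0\ \text{ if some }p_i=1. \tag{4}$$

This polynomial is symmetric about $\frac12$. The first condition forces $\gamma>0$, so $c_j<0$ for $j\notin J$. In particular, $Q\ne0$.

If two mixed districts have the same share $p$, we can also arrange that $Q'(p)\ge0$. To see this, write their shares as $a\pm\sqrt z$ with $z\ge0$. The payoffs are polynomials in $(a,z)$, and the constraints are locally linear. The argument above therefore applies in these coordinates, and the derivative in $z$ at $z=0$ is $2Q'(p)$.

**Counting zeros.** Let $W_j=U_j-M=\int_0^1(h-M)\beta_j$. Then $W_j\le0$ always, and $W_j=0$ whenever $c_j\ge0$. So on any set of indices where $(c_j)$ weakly alternates, $(W_j)$ does too, from the same sign.

By (4) and symmetry, $Q$ vanishes at every sign change of $f$. Hence $(c_j)$ has at least $Z$ sign changes. By Lemma 5 it has exactly $Z$, and its first nonzero term has the sign of $f(0+)$. Also $c_1\ne0$, since otherwise $c_1$ would extend an alternating subsequence to length $Z+2$. Descartes' rule now gives the following.

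> $(\ast)$ The zeros of $Q$ in $(0,1)$ are simple and are exactly the sign changes of $f$. Elsewhere $Q$ has the sign of $f$, and $Q(0)=Q(1)\ne0$.

**The shape of the map.** The symmetric function $f$ does not change sign at $\frac12$. By (4) and $(\ast)$, no equilibrium map has a tied district.

No two districts have $p_i+p_k=1$. Otherwise we could replace them by two tied districts without changing the profile, which would give an equilibrium map with a tie.

No two mixed districts have a common share $p$. Otherwise, since no district has share $1-p$, the profile would jump down at $p$. Then $(\ast)$ would give $Q'(p)<0$, whereas we can arrange $Q'(p)\ge0$.

So the mixed districts have distinct nonzero margins, and each produces a unit jump of $h$ on each side of $\frac12$. By (4) and $(\ast)$, every such jump crosses level $S$. Thus $h$ takes only the values $\lfloor S\rfloor$ and $\lceil S\rceil$, and the mixed districts favor the two parties alternately.

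Let $k$ be the number of mixed districts. The unanimous districts all belong to one party, since no two shares sum to one. There are three cases.

- If $k<D$ and they belong to $A$, then $Q(0)>0$ by (4) and $(\ast)$. So $k=h(0+)=\lceil S\rceil$, which gives $S<D$ and $k=d$.
- If $k<D$ and they belong to $B$, then $Q(1)<0$. So $2D-k=h(0+)=\lfloor S\rfloor$, which gives $S>D$ and $k=d$.
- If $k=D$, then $h(0+)=D$. So $|S-D|<1$ and $d=D$.

In each case, the first jump is downward if $S<D$ and upward if $S>D$. The mixed district with the largest margin therefore favors the majority party. ∎

*Proof of Theorem 4(a).* If $n\le2d$, all thresholds are equally good against an equilibrium map. Otherwise, keep the notation of the last proof. No district is tied, so $h(\frac12)=2\#\{i:p_i>\frac12\}$ is even. It therefore equals $\lceil S\rceil$, and $f(\frac12)>0$.

The threshold $m=\frac12$ corresponds to the central index $j^*=\lfloor n/2\rfloor+1$. The sequence $(c_j)$ is symmetric and has $2d$ sign changes. If $c_{j^*}\ne0$, its sign is thus that of $(-1)^df(0+)$, which is the sign of $f(\frac12)$. Hence $c_{j^*}\ge0$, and so $j^*\in J$. ∎

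*Proof of Theorem 4(b).* Now $h(\frac12)=\lfloor S\rfloor$ in every equilibrium map with $n>2d$. So $\frac12$ lies in an interval of thresholds that would be bad for $B$ without noise. We show that $B$ can play near $\frac12$ only if this interval is extremely thin, and that $A$ then has a better map.

**Arrangements.** An *arrangement* is a sequence $\frac12=t_0\le t_1\le\dots\le t_d\le t_{d+1}=1$. Call the intervals $(t_1,t_2),(t_3,t_4),\dots$ *high* and the others *low*. Let $\Gamma$ be the union of the low intervals and their mirror images about $\frac12$. Let $\alpha=S-\lfloor S\rfloor$.

By Theorem 3, an equilibrium profile equals $\lceil S\rceil-\mathbf 1_\Gamma$ for an arrangement whose high intervals have total length $\alpha/2$. Conversely, every arrangement with this total length comes from a map, obtained by moving the $d$ margins. Thus $A$ maximizes

$$\varepsilon=\min_j\int_\Gamma\beta_j ,$$

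and $B$'s best responses attain the minimum.

Put $L=n-1$ and $x_j=(j-1)/L$. The number $b_{L,j-1}(x_j)$ is the largest of the $n$ probabilities of a binomial distribution, so it lies in $[1/n,1]$. Consequently

$$e^{-L\,\mathrm{KL}(x_j\|t)}\le\beta_j(t)\le n\,e^{-L\,\mathrm{KL}(x_j\|t)}. \tag{5}$$

Define the *depth* of an interval $(a,b)$ as $\sup_{a<x<b}\min\{\mathrm{KL}(x\|a),\mathrm{KL}(x\|b)\}$, and as zero if the interval is empty. Depth is monotone under inclusion and continuous in $b<1$. The depth of a nonempty interval strictly decreases when $a$ increases. (For $b=1$ it equals $\ln(1/a)$.)

Consider a fixed arrangement in which all high intervals have depth at most $\rho'$. Suppose also that every endpoint of a nonempty high interval, other than $1$, borders a low interval of positive length. We claim that

$$\varepsilon\ge e^{-n\rho'-o(n)}. \tag{6}$$

Indeed, for each $j$ there is a point $t$ in the closure of a nonempty interval $(a,b)$ of $\Gamma$ with $\mathrm{KL}(x_j\|t)\le\rho'$. On the subinterval $(1-\frac1n)t+\frac1n(a,b)$ we have $\beta_j\ge(1-\frac1n)^{n-1}\beta_j(t)\ge\beta_j(t)/e$. Now (5) gives (6).

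**Passing to a limit.** Suppose that (b) fails. Then along some sequence $n\to\infty$ there are equilibrium arrangements, with values $\varepsilon_n$, and best responses $j_n$ with $x_{j_n}\to\frac12$. Pass to a subsequence on which $t_i\to\tau_i$ for each $i$ and $-\frac1n\ln\varepsilon_n\to\rho$. By (6) and optimality, $\rho$ is finite.

Letting $x_j$ tend to any point of a limiting high interval, the upper bound in (5) shows that this interval has depth at most $\rho$. Some limiting high interval is nonempty, so $\rho>0$ and $\varepsilon_n\to0$. Since $\varepsilon_n=\int_\Gamma\beta_{j_n}$ and $\beta_{j_n}$ concentrates at $\frac12$, it follows that $\tau_1=\frac12$.

The first high interval $(\frac12,\tau_2)$ has depth strictly less than $\rho$. This is clear if it is empty. Otherwise, let $x_j\to x\in(\frac12,\tau_2)$. By (5), $\beta_j/\beta_{j_n}\to0$ uniformly on the shrinking interval $(1-t_1,t_1)$, so that interval contributes $o(\varepsilon_n)$ to $\int_\Gamma\beta_j$.

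The rest of $\Gamma$ must then contribute at least $\varepsilon_n/2$, and on it $\mathrm{KL}(x_j\|t)\ge\mathrm{KL}(x_j\|t_2)$. By (5), $\mathrm{KL}(x\|\tau_2)\le\rho$. Letting $x\downarrow\frac12$ gives $\mathrm{KL}(\frac12\|\tau_2)\le\rho$, and the depth of $(\frac12,\tau_2)$ is strictly smaller than $\mathrm{KL}(\frac12\|\tau_2)$.

**A better map.** Let $(\tau_{2r},\tau_{2r+1})$ be the first nonempty low interval of the limit. It exists because $\alpha<1$. The $r$ high intervals before it are adjacent to one another.

We choose $\frac12=b_0<b_1<\dots<b_r<\tau_{2r+1}$ so that $b_i>\tau_{2i}$ and $(b_{i-1},b_i)$ has depth at most $\rho$, for $1\le i\le r$. To do so, note that the interval from $b_{i-1}$ to $\max(b_{i-1},\tau_{2i})$ has depth less than $\rho$. For $i=1$ this was just shown, and for $i>1$ it holds because $b_{i-1}>\tau_{2i-2}=\tau_{2i-1}$. Extend this interval slightly to the right to obtain $b_i$.

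Replace the first $r$ high intervals by the intervals $(b_{i-1},b_i)$. The total high length now exceeds $\alpha/2$. Restore it to $\alpha/2$ by shrinking every high interval by a common factor about its midpoint. If $d$ is odd, shrink the last one toward $1$ instead.

The resulting fixed arrangement satisfies the hypotheses of (6) for some $\rho'<\rho$. For large $n$, its value exceeds $\varepsilon_n=e^{-n\rho+o(n)}$. This contradicts optimality. ∎

## 4 Extensions

The exact cutoff in Theorem 1 is specific to sampled ballots. Some of the obstacles to fairness hold more generally.

**Other unbiased noise.** The following bound assumes nothing about the shape of the noise.

**Proposition 5.** *Suppose that $S$ is not an integer, and let $\alpha=S-\lfloor S\rfloor$. Suppose that $B$'s realized share $X_i\in[0,1]$ of district $i$ satisfies $\mathbb EX_i=p_i$ and $\mathbb E|X_i-p_i|\le\sigma$. Then against every map, the supremum of $B$'s expected seats over all thresholds is at least $Dv_B+\Delta_0-D\sigma/(2\alpha)$.*

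*Proof.* Let $U$ be the expected profile of $(X_1,\dots,X_D)$, and let $M$ be the supremum measured in half-seats. Then $U\le M$ almost everywhere, $\int U=\int h=S$, and $\int|U-h|\le2D\sigma$. Hence $\int(h-U)_+\le D\sigma$.

We have $M\ge S$, and we may assume $M\le\lceil S\rceil$. Because $h$ is integer-valued,

$$(\lceil S\rceil-M)(h-\lfloor S\rfloor)\le(h-M)_+\le(h-U)_+ .$$

Integrating gives $\alpha(\lceil S\rceil-M)\le D\sigma$. ∎

For fixed $\alpha$, then, no unbiased noise of size $o(1/D)$ removes a constant fraction of the rounding error. In competitive states, where $d$ is of order $D$, Theorems 1 and 2 show that this scale is right. Sampling noise of a sufficiently large multiple of $1/D$ removes almost all of the error.

**Restricted maps.** Geography and indivisible precincts shrink the cutter's set of maps, which by (1) can only increase $\Delta$. The impossibility half of Theorem 1, the lower bound of Theorem 2, and Proposition 5 therefore hold under any such restriction. The construction in Lemma 2 and the equilibrium descriptions in Theorems 3 and 4 do use the freedom to choose arbitrary shares.

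**Remaining questions.** We have not determined the exact prefactor in Theorem 2, and the proof of Theorem 4(b) gives no explicit $n_0$. It is also open whether the alternating map of Theorem 3 is unique up to relabeling the districts.
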